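# Unhinged almost everywhere: On the distributions for which a noise-robust loss does worse than guessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Servedio (2022) gave a linearly separable distribution on three points for which minimizing the unhinged loss is no more accurate than random guessing. We determine which feature distributions admit such a failure. In dimension at least four, every feature distribution outside an explicit, essentially elliptical family has a linear image and a linearly separable labeling on which the minimizer is *strictly worse* than guessing. In particular, this is true of every finite data set of rank at least four, and four cannot be replaced by three. We also find the exact worst-case error for log-concave features, which is $0.8133\ldots$, and for uniform distributions on convex bodies of each dimension.

## 1 Introduction

Classifying by the label-weighted mean of the examples is one of the oldest learning rules. It has been studied as a simple halfspace learner, as a form of Naive Bayes, and as the minimizer of a noise-robust loss (see Servedio, 2002; Bickel and Levina, 2004; van Rooyen et al., 2015).

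This note asks what must be assumed about the *features* for the rule to be at least as accurate as a coin toss on linearly separable data.

**Background.** Long and Servedio (2010) showed that random classification noise (RCN) can defeat the minimization of any convex potential function. Van Rooyen et al. (2015) responded with the unhinged loss $\phi^\star(z)=1-z$, whose minimizer over a Euclidean ball is unaffected by RCN. Long and Servedio (2022) then exhibited a separable three-point distribution on which this minimizer has error $1/2$ without any noise.

One might hope that this is a peculiarity of a few specially weighted points. For spherically symmetric features the minimizer points exactly at the target, and related consistency results hold for elliptical features (Brillinger, 1982; Li and Duan, 1989). For two Gaussian classes with a common covariance, Bickel and Levina (2004) bounded the error of Naive Bayes in terms of a condition number. Their bound deteriorates with the conditioning but stays below $1/2$.

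**This note.** Call a feature distribution *safe* if the unhinged minimizer has error at most $1/2$ for every linearly separable labeling and every invertible linear change of the features. We prove two results.

- In dimension $d\ge4$, a distribution is safe if and only if, in suitable coordinates, the line through a random example is uniformly distributed and the example's expected length does not depend on that line (Theorem 1). No density, symmetry or tail condition beyond a finite mean is assumed. There are further safe distributions in dimensions two and three.
- For log-concave features the worst possible error is exactly $1-p$, where $p(1+\ln(1/p))=1/2$. For uniform distributions it is $1/\sqrt2$ on segments and $3/4$ on planar convex bodies, and we find it in every dimension (Theorem 2).

The closest characterization that we know of is due to Eaton (1986), who characterized spherical distributions by identities for all conditional means of linear functionals. Safety supplies only inequalities between probabilities. Our proof extracts from them the symmetry of Birkhoff orthogonality for a certain norm, and then uses a classical characterization of Euclidean spaces. Theorem 2 is an inequality in the style of Grünbaum (1960), proved with the localization method of Lovász and Simonovits (1993).

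## 2 Preliminaries

### 2.1 Background: the unhinged minimizer

**Feature distributions.** Throughout, $X$ is a random vector in $\mathbb R^d$ with $\mathbb E\|X\|<\infty$ and $\Pr[X=0]=0$ that is not confined to a proper linear subspace. We take $\operatorname{sgn}(0)=0$ and write
$$
\mu(w)=\mathbb E[\operatorname{sgn}(w\cdot X)X],\qquad N(w)=\mathbb E|w\cdot X|,\qquad C(w,v)=\mathbb E[\operatorname{sgn}(w\cdot X)\operatorname{sgn}(v\cdot X)].
$$
Then $N$ is a norm, and $w\cdot\mu(w')\le w\cdot\mu(w)=N(w)$ for all $w,w'$.

Call $w$ *regular* if $\Pr[w\cdot X=0]=0$. By Fubini's theorem, almost every $w$ is regular. By dominated convergence, $\mu$ and $C$ are continuous at regular arguments, and $\nabla N=\mu$ there.

**Learning problems.** A regular $w$ and an invertible matrix $A$ define a linearly separable problem with examples $AX$ and labels $y=\operatorname{sgn}(w\cdot X)$. The unhinged risk of a weight vector $z$ is
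$$\mathbb E[1-y\,z\cdot AX]=1-z\cdot A\mu(w).$$
Its minimizer over any ball $\|z\|\le r$ is a positive multiple of $A\mu(w)$. RCN at rate $\eta<1/2$ multiplies $\mu(w)$ by $1-2\eta$, so the minimizer is the same at every noise rate.

The *error* of $z$ is $\Pr[y\,z\cdot AX<0]$. Ties are thus resolved in the learner's favor.

**Definition 1.** Let $e(X)$ be the supremum, over regular $w$ and invertible $A$, of the error of the unhinged minimizer. We say that $X$ is *safe* if $e(X)\le1/2$.

**Lemma 1.** $e(X)=\sup\{\Pr[(w\cdot X)(v\cdot X)<0]:\ w\text{ regular},\ v\cdot\mu(w)>0\}$.

*Proof.* Write $\mu=\mu(w)$. The minimizer predicts $\operatorname{sgn}(v\cdot X)$ with $v=A^{\top}A\mu$, and $v\cdot\mu>0$. Conversely, suppose that $v\cdot\mu>0$, and let $\Pi$ be the orthogonal projection onto $\mu^\perp$. The matrix $vv^{\top}/(v\cdot\mu)+\Pi$ is positive definite and maps $\mu$ to $v$. Take $A$ to be its square root. ∎

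For regular $w$ and $v$, the probability in Lemma 1 equals $(1-C(w,v))/2$. Since $C$ is odd in $v$, every safe $X$ satisfies
$$
C(w,v)\,\bigl(v\cdot\mu(w)\bigr)\ \ge\ 0\qquad\text{for all regular }w,v. \tag{1}
$$

**Definition 2.** Let $\Theta=\pm X/\|X\|$, with an independent uniform sign. We say that $X$ is *round* if $\Theta$ is uniform on the unit sphere and $\mathbb E[\,\|X\|\mid\Theta\,]$ is almost surely constant.

Every spherically symmetric $X$ is round.

### 2.2 Three classical tools

**Birkhoff orthogonality.** For a norm $N$, write $w\perp_N v$ if $N(w+\lambda v)\ge N(w)$ for all real $\lambda$.

**Fact 1** (Birkhoff, 1935; James, 1947; Day, 1947). *In dimension at least three, if $\perp_N$ is a symmetric relation, then $N$ is induced by an inner product.*

**The cosine transform.**

**Fact 2** (see Groemer, 1996, Section 3.4). *A finite even measure $\rho$ on the unit sphere is determined by the function $w\mapsto\int|w\cdot\theta|\,d\rho(\theta)$.*

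**Localization.**

**Fact 3** (Lovász and Simonovits, 1993; Kannan et al., 1995). *Let $g$ and $h$ be bounded lower semicontinuous functions with positive integrals over a convex body $K\subset\mathbb R^k$. Then there are $a,b\in K$ and an affine function $\lambda:[0,1]\to[0,\infty)$ such that both $g((1-\tau)a+\tau b)$ and $h((1-\tau)a+\tau b)$ have positive integrals against $\lambda(\tau)^{k-1}d\tau$.*

## 3 Only round distributions are safe

**Theorem 1.** *Suppose that $d\ge4$, or that $d=3$ and no line through the origin has positive probability. Then $X$ is safe if and only if $BX$ is round for some invertible $B$.*

One direction is easy. Safety is invariant under invertible linear maps. If $X$ is round, then $N$ is a multiple of the Euclidean norm, so $\mu(w)$ is a positive multiple of $w$. The probability in Lemma 1 is then the angle between $w$ and $v$ divided by $\pi$, which is less than $1/2$.

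For the other direction, assume that $X$ is safe and satisfies the hypothesis of the theorem. The idea is that $C(w,v)$ is symmetric in its arguments, while $v\cdot\mu(w)$ usually is not. We first rule out atoms and other singular parts.

**Lemma 2.** *Every nonzero vector is regular.*

*Proof.* Suppose not. Let $L$ be a proper subspace of least dimension with $p:=\Pr[X\in L]>0$. Define $\mu_L$, $N_L$ and $C_L$ like $\mu$, $N$ and $C$, but with the factor $\mathbf 1[X\in L]$ inside the expectation. By minimality, $\Pr[X\in L,\ u\cdot X=0]=0$ whenever $u\notin L^\perp$.

Call $w_0\in L^\perp$ *admissible* if $\Pr[w_0\cdot X=0]=p$. Almost every vector of $L^\perp$ is admissible. If $w_0$ is admissible and $u\in L\setminus\{0\}$, then $w_0+\varepsilon u$ is regular for all but countably many $\varepsilon$. As $\varepsilon\downarrow0$, almost surely
$$
\operatorname{sgn}((w_0+\varepsilon u)\cdot X)\ \to\ \operatorname{sgn}(w_0\cdot X)+\mathbf 1[X\in L]\operatorname{sgn}(u\cdot X). \tag{2}
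$$

*Case 1: $\dim L=1$.* By the hypothesis of the theorem, $d\ge4$. Let $Y$ and $m(w_0)$ be the orthogonal projections of $X$ and $\mu(w_0)$ onto $L^\perp$.

For admissible $w_0,v_0$, apply (1) to $w_0+\varepsilon u$ and $v_0\pm\varepsilon u$, and use (2). For both signs this gives
$$(C(w_0,v_0)\pm p)\,\bigl(v_0\cdot m(w_0)\bigr)\ge0 .$$
Hence $C(w_0,v_0)\ge p$ when $v_0\cdot m(w_0)>0$, and $C(w_0,v_0)\le-p$ when $v_0\cdot m(w_0)<0$.

Fix an admissible $w_0$ and put $m=m(w_0)$, which is nonzero because $w_0\cdot m=N(w_0)$. By Fubini's theorem we can choose $v_1\in L^\perp\cap m^\perp$ such that, almost surely, $v_1\cdot Y=0$ only if $Y\in\mathbb Rm$. The vectors $v_1\pm\varepsilon m$ are admissible for all but countably many $\varepsilon$. Therefore
$$
2p\ \le\ \lim_{\varepsilon\downarrow0}\bigl(C(w_0,v_1+\varepsilon m)-C(w_0,v_1-\varepsilon m)\bigr)\ \le\ 2\Pr\bigl[Y\in\mathbb Rm\setminus\{0\}\bigr].
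$$

Call a line through the origin of $L^\perp$ *heavy* if $Y$ is a nonzero point of it with probability at least $p$. There are finitely many heavy lines, say $n$, and we have shown that $m(w_0)$ lies on one of them for every admissible $w_0$. Each ray contains at most one such value, since $m(w_0')=\lambda m(w_0)$ with $\lambda>1$ would give $w_0\cdot\mu(w_0')>N(w_0)$. So $m$ takes at most $2n$ values on admissible vectors.

The heavy lines span $L^\perp$. Indeed, if $v\in L^\perp$ is orthogonal to all of them, then letting admissible $w_0$ tend to $v$ gives
$$0=v\cdot m(w_0)=N(w_0)+(v-w_0)\cdot m(w_0)\to N(v),$$
so $v=0$.

Since $\dim L^\perp\ge3$, the $n$ hyperplanes orthogonal to the heavy lines cut $L^\perp$ into at least $8+2(n-3)=2n+2$ open regions. (Three independent hyperplanes give eight, and each further one splits a region and its negative.) Admissible vectors $w_0,w_0'$ in different regions label some heavy line differently, so
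$$
w_0\cdot\bigl(m(w_0)-m(w_0')\bigr)=2\,\mathbb E\bigl[\,|w_0\cdot Y|\,;\ (w_0\cdot Y)(w_0'\cdot Y)<0\bigr]>0 .
$$
Thus $m$ takes at least $2n+2$ values, a contradiction.

*Case 2: $\dim L\ge2$.* Fix an admissible $w_0$ and put $\mu_0=\mu(w_0)$. Let $v$ be regular and $u\in L\setminus\{0\}$. Applying (1) to $w_0+\varepsilon u$ and $v$ in both orders, and using (2), we get
$$
\bigl(C(w_0,v)+C_L(u,v)\bigr)\bigl(v\cdot\mu_0+v\cdot\mu_L(u)\bigr)\ge0, \tag{3}
$$
$$
\bigl(C(w_0,v)+C_L(u,v)\bigr)\bigl(w_0\cdot\mu(v)\bigr)\ge0. \tag{4}
$$

Let $\Omega$ be the open set $\{v:|v\cdot\mu_0|<N_L(v)\}$. We claim that $w_0\cdot\mu(v)=0$ for every regular $v\in\Omega$.

If not, we may assume that $w_0\cdot\mu(v)>0$, replacing $v$ by $-v$ if needed. Let $v_L\ne0$ be the projection of $v$ onto $L$. Taking $u=-v_L$ in (4) gives $C(w_0,v)\ge p$. The function $u\mapsto v\cdot\mu_L(u)$ is continuous on the connected set $L\setminus\{0\}$ and equals $\pm N_L(v)$ at $\pm v_L$. So some $u$ satisfies
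$$-N_L(v)<v\cdot\mu_L(u)<-v\cdot\mu_0 .$$
The left inequality forces $C_L(u,v)>-p$, so the first factor in (3) is positive. The right inequality makes the second factor negative. This contradiction proves the claim.

Now let $v$ and $v'=v+\lambda w_0$, with $\lambda>0$, be regular points of $\Omega$. By the claim,
$$
0=w_0\cdot(\mu(v')-\mu(v))=2\,\mathbb E\bigl[\,|w_0\cdot X|\,;\ (v\cdot X)(v'\cdot X)<0\bigr].
$$
If $w_0\cdot x\neq0$ and $x^\perp$ meets $\Omega$, then $(v\cdot x)(v'\cdot x)<0$ for a nonempty open set of pairs $(v,\lambda)$ with $v,v'\in\Omega$. Using a countable dense set of regular pairs, we conclude that almost surely either $w_0\cdot X=0$ or $X^\perp$ misses $\Omega$.

However, $x^\perp$ meets $\Omega$ for every $x$. We have $\mu_0\notin L$ because $w_0\cdot\mu_0>0$. As $\dim L\ge2$, it follows that $L\not\subseteq\operatorname{span}(x,\mu_0)$. Hence some $v$ is orthogonal to $x$ and $\mu_0$ but not to $L$, and this $v$ lies in $\Omega$. So $w_0\cdot X=0$ almost surely, contrary to our standing assumption. ∎

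**Lemma 3.** *The norm $N$ is induced by an inner product.*

*Proof.* By Lemma 2, $\mu$ and $C$ are continuous at all nonzero arguments. Let $S$ be the support of $\Theta$. We first show that
$$
v\cdot\mu(w)>0>w\cdot\mu(v)\quad\Longrightarrow\quad v^\perp\cap S=\emptyset. \tag{5}
$$
The hypothesis of (5) is an open condition, so (1), used in both orders, shows that $C$ vanishes near $(w,v)$. Suppose that $x\in v^\perp\cap S$. After moving $w$ slightly we may assume that $w\cdot x\ne0$. Then for small $\varepsilon>0$,
$$
0=C(w,v+\varepsilon w)-C(w,v-\varepsilon w)=2\Pr\bigl[\,|v\cdot\Theta|<\varepsilon|w\cdot\Theta|\,\bigr].
$$
The last probability is positive, since its event describes an open neighborhood of $x$. This proves (5).

Next, every hyperplane through the origin meets $S$. Suppose that $w^\perp$ does not. Since $S$ is compact, $\mu$ has a constant value $m$ on a neighborhood $U$ of $w$. Choose

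- $x\in S$ not parallel to $m$;
- $v\ne0$ orthogonal to $x$ and $m$, which is possible as $d\ge3$;
- $z$ orthogonal to $x$ with $z\cdot m>0$.

For $\varepsilon>0$, the vectors $\pm v+\varepsilon z$ are orthogonal to $x$ and have positive inner product with $m$. By (5), $w'\cdot\mu(\pm v+\varepsilon z)\ge0$ for all $w'\in U$. Letting $\varepsilon\downarrow0$ shows that $\mu(v)$ is orthogonal to all of $U$. Then $\mu(v)=0$, contradicting $v\cdot\mu(v)=N(v)>0$.

So the hypothesis of (5) never holds. For nonzero $v$ and $w$, it follows that $v\cdot\mu(w)=0$ implies $w\cdot\mu(v)=0$. Otherwise we could choose the sign of $v$ to make $w\cdot\mu(v)<0$, and then $w$ and $v+\varepsilon w$ would satisfy that hypothesis for small $\varepsilon>0$.

Since $N$ is convex with gradient $\mu$, the equation $v\cdot\mu(w)=0$ says exactly that $w\perp_N v$. Fact 1 now applies. ∎

*Proof of Theorem 1.* By Lemma 3, after a linear map we have $N(w)=\|w\|$ and $\mu(w)=w/\|w\|$. The even measure $\rho(T)=\mathbb E[\,\|X\|\,;\Theta\in T]$ has cosine transform $N$, so it is rotation invariant by Fact 2.

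By (1) and continuity, $C(w,v)=0$ whenever $w\cdot v=0$. Lemma 5 in Appendix A shows that this forces $\Theta$ to be uniform. Finally, $\mathbb E[\,\|X\|\mid\Theta\,]$ is the density of $\rho$ with respect to the law of $\Theta$, so it is constant. ∎

### 3.1 Consequences

**Corollary 1.** *Let $d\ge4$. In each of the following cases, some linear image of $X$ has a linearly separable labeling on which the unhinged minimizer has error greater than $1/2$:*

1. *$X$ has an atom, for example because it has finite support;*
2. *$X$ is uniform on an origin-symmetric convex body other than an ellipsoid;*
3. *$X$ has independent symmetric coordinates, not all of them Gaussian.*

*Proof.* A round distribution has no atoms. The uniform distribution on a symmetric body has a uniform direction only if the body is a ball. This gives the first two cases.

In the third case, suppose that $X$ is safe. The quadratic form $N^2$ is invariant under sign changes of coordinates, so it is diagonal. After rescaling the coordinates, $X$ is therefore round, and the ratios $|X_i|/|X_j|$ have the same joint law as for a standard Gaussian vector.

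We finish with the argument of Kotlarski (1967). For a standard Gaussian $G$, the characteristic function of $\ln|G|$ is $2^{ia/2}\Gamma((1+ia)/2)/\sqrt\pi$, which has no zeros. Divide the characteristic function of $\ln|X_j|$ by it, and call the quotient $\chi_j$. For distinct $j,k,l$ we have $\chi_j(a)\chi_k(b)\chi_l(-a-b)=1$. So the $\chi_j$ are all equal and satisfy $\chi_j(a+b)=\chi_j(a)\chi_j(b)$. They are continuous and satisfy $\chi_j(-a)=\overline{\chi_j(a)}$, so $\chi_j(a)=e^{ica}$ for a real $c$. By symmetry, each $X_j$ is distributed as $e^cG$. ∎

The failure extends in three further ways. Fix $A$ and $w$ for which the error exceeds $1/2$.

**Margins.** With finite support, the problem already has a positive margin. In general, condition on $|w\cdot X|\ge\gamma$. As $\gamma\downarrow0$, the label-weighted mean tends to $A\mu(w)$. By Fatou's lemma, the error exceeds $1/2$ for all small $\gamma>0$.

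**Other potential functions.** Let $X$ be bounded, and let $\phi$ be any continuous potential with $\phi'(0)<0$, convex or not. On the ball of radius $r$, its risk is $\phi(0)+\phi'(0)\,z\cdot A\mu(w)+o(r)$, uniformly in $z$. The directions of its minimizers therefore tend to that of $A\mu(w)$ as $r\downarrow0$. (Van Rooyen et al. (2015) observed such a limit for convex potentials.) So these minimizers also have error above $1/2$ for small $r$.

**Naive Bayes.** Let $X$ be symmetric with finite second moments. The two classes then have equal priors, opposite means and a common covariance matrix. A rotation makes the diagonal of this matrix constant without changing the unhinged classifier. In the rotated coordinates, Gaussian Naive Bayes is that same classifier, even with a separately fitted variance for each feature and class.

### 3.2 The hypothesis on the dimension is needed

**Three dimensions.** The uniform distribution on $\{-1,1\}^3$ is safe. Up to symmetry the target is $x_1$ or the majority function, and it suffices to check the four positive examples. Let $v\cdot\mu(w)>0$.

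For the target $x_1$, the positive examples form two pairs, each summing to $2\mu(w)$. So $v$ is correct on a member of each pair. For majority, $\mu(w)$ is a positive multiple of $(1,1,1)$. This point is a positive example and is also the sum of the other three. Again $v$ is correct on at least two of the four.

**Two dimensions.** In the plane there are exceptions even when no line has positive probability. Following Day (1947), let $N(w)=\|w\|_3$ if $w_1w_2\ge0$, and $N(w)=\|w\|_{3/2}$ otherwise. This norm is differentiable away from $0$ and is not Euclidean, but $\perp_N$ is symmetric: for $a,b\geq0$, the vectors $(a,b)$ and $(-b^2,a^2)$ are orthogonal to each other in both orders.

Like every planar norm, it can be written as $N(w)=\int|w\cdot\theta|\,d\rho(\theta)$ for a measure $\rho$ on the circle of lines, each line being represented by a unit vector. Here $\rho$ has a density that is positive off the axes.

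Let $T$ send the line $w^\perp$ to the line spanned by $\nabla N(w)$. It is a continuous involution without fixed points, so it exchanges the two arcs between $\theta$ and $T\theta$. It is a diffeomorphism off the axes, so the probability measure $\sigma\propto\rho+T_*\rho$ has the same null sets as $\rho$.

Draw $\theta\sim\sigma$ and put $X=\frac{d\rho}{d\sigma}(\theta)\,\theta$. Then $\mathbb E|w\cdot X|=N(w)$, so no linear image of $X$ is round. If $v\cdot\mu(w)=0$, the two arcs between $w^\perp$ and $v^\perp$ have equal mass, so $C(w,v)=0$. Since $C(w,v+\lambda w)$ is nondecreasing in $\lambda$, Lemma 1 shows that $X$ is safe.

## 4 The exact worst case for log-concave features

Without assumptions on $X$, the error can be close to $1$. If $X=(1,0)$ with probability $\delta$ and $X=(0,1)$ otherwise, then $w=(1,1)$ and $v=(1/\delta,-1)$ in Lemma 1 give $e(X)\ge1-\delta$. We now determine how much convexity helps.

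For $q\in[0,1]$, let
$$
\Lambda_k(q)=q\bigl(1+k(1-q^{1/k})\bigr),\qquad \Lambda_\infty(q)=q\bigl(1+\ln(1/q)\bigr).
$$
These functions are concave and increase from $0$ to $1$. They also increase with $k$. Define $p_k$ by $\Lambda_k(p_k)=1/2$. Then
$$p_1=1-1/\sqrt2,\qquad p_2=1/4,\qquad p_k\downarrow p_\infty=0.1866\ldots$$

**Theorem 2.** *If $X$ is uniform on a compact convex set of affine dimension $k\ge1$, then $e(X)\le1-p_k$. If $X$ is log-concave, then $e(X)\le1-p_\infty$. Each bound holds with equality for some $X$, and the last does so already in $\mathbb R^2$.*

Say that a real random variable $s$ has *type $k$* if it has a log-concave density and $\Pr[s>z]^{1/k}$ and $\Pr[s<z]^{1/k}$ are concave in $z$ where positive. For $k=\infty$, replace the $k$th root by the logarithm. By the Brunn–Minkowski inequality, a density $\lambda^{k-1}$ on an interval, with $\lambda$ affine, has type $k$. By Prékopa's theorem, every log-concave density has type $\infty$.

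Put $\psi(q)=\ln(1/q)-1+q$, which is decreasing on $(0,1]$. The next lemma uses crossing arguments that are standard in reliability theory (Barlow and Proschan, 1975).

**Lemma 4.** *Let $s$ have type $k$, and let $\ell=\Pr[s<0]<1$.*

(a) *For $a\ge0$, we have $\mathbb E[s\,;s>a]\le\Lambda_k\bigl(\Pr[s>a]/(1-\ell)\bigr)\,\mathbb E s_+$.*

(b) *We have $\mathbb E s_-\le(\ell/\psi(\ell))\,\mathbb E s_+$, where the factor is read as $0$ if $\ell=0$.*

*Proof.* (a) Condition on $s>0$. Let $G$ be the resulting survival function and let $q=G(a)$. The cases $q\in\{0,1\}$ are trivial. Otherwise let $G_0(z)=(1-z/b)_+^k$, or $G_0(z)=e^{-z/b}$ if $k=\infty$, with $b$ chosen so that $G_0(a)=q$.

By concavity, $G\ge G_0$ on $[0,a]$ and $G\le G_0$ on $[a,\infty)$. Now
$$
\mathbb E[s\,;s>a]=aq+\int_a^\infty G,\qquad \mathbb E[s\,;s\le a]=\int_0^a(G-q).
$$
Replacing $G$ by $G_0$ can only increase the first quantity and decrease the second. For $G_0$, the first is a $\Lambda_k(q)$ fraction of their sum.

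(b) Assume that $\ell>0$. The distribution function $F$ of $s$ is log-concave, so $F(z)\le\ell e^{\beta z}$ for some $\beta>0$ and all $z$. Hence
$$
\mathbb E s_-=\int_{-\infty}^0F\le\frac{\ell}{\beta},\qquad \mathbb E s_+\ge\int_0^\infty(1-\ell e^{\beta z})_+\,dz=\frac{\psi(\ell)}{\beta}.\qquad∎
$$

*Proof of Theorem 2.* Take $k=\infty$ in the log-concave case, and write $p=p_k$ and $\Lambda=\Lambda_k$. Suppose that the upper bound fails. By Lemma 1 there are linear functions $s$ and $t$ of $X$, with $t\neq0$ almost surely, such that
$$
\mathbb E[s\operatorname{sgn}t]>0\qquad\text{and}\qquad\Pr[st\ge0]<p. \tag{6}
$$

**Reduction to one dimension.** Let $g=s\operatorname{sgn}t$ where $t\ne0$, and $g=-|s|$ where $t=0$. Let $h=p-\mathbf 1[st\ge0]$. Both functions are lower semicontinuous and have positive expectation.

In the uniform case, apply Fact 3 to $g$ and $h$. In the log-concave case, multiply both by the density of $X$ on its affine hull, and apply Fact 3 on a sufficiently large convex body in the relative interior of the support. In either case we obtain a distribution on a segment, with a parameter of type $k$, under which $g$ and $h$ have positive expectation. In particular $t$ is not identically zero on the segment, and (6) holds for the new distribution.

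If $s$ is constant on the segment, the first part of (6) gives $\Pr[st>0]>1/2$, contradicting the second. So $s$ has type $k$, and $t$ is an affine function of $s$. After negating both if necessary, one of the events $\{st<0\}$ and $\{st>0\}$ agrees almost surely with $J=\{0<s<a\}$ for some $a\in[0,\infty]$.

**Case 1: $J=\{st<0\}$.** Let $\ell=\Pr[s<0]$ and $r=\Pr[s>a]$, so that $\ell+r<p$. The first part of (6) says that
$$\mathbb E s_-+2\,\mathbb E[s\,;s>a]>\mathbb E s_+ .$$
Also $r/(1-\ell)<(p-\ell)/(1-\ell)\le p-(1-p)\ell$. By Lemma 4 and the concavity of $\Lambda$,
$$
1<\frac{\ell}{\psi(\ell)}+2\Lambda\Bigl(\frac r{1-\ell}\Bigr)\le\frac{\ell}{\psi(p)}+1-2\Lambda'(p)(1-p)\,\ell .
$$
This is impossible provided that $2\Lambda'(p)(1-p)\psi(p)\ge1$, which we now check.

For $k=1$ we have $2\Lambda'(p)(1-p)=2$ and $\psi(p)>0.52$.

For $2\le k\le\infty$ we have $p\le1/4$, so $\psi(p)>0.63$. For finite $k\geq2$, the inequality $1-e^{-z}\ge z/(1+z)$ gives
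$$
\Lambda'(p)=(k+1)(1-p^{1/k})\ge\frac{(k+1)\ln4}{k+\ln4}\ge\frac{3\ln4}{2+\ln4}>1.2 .
$$
For $k=\infty$ we have $\Lambda'(p)\ge\ln4>1.2$. The product therefore exceeds $2\cdot1.2\cdot0.75\cdot0.63>1$.

**Case 2: $J=\{st>0\}$.** The first part of (6) says that
$$2\,\mathbb E[s\,;J]>\mathbb E s_++\mathbb E s_- .$$
In particular $q:=\Pr[s>0]$ is positive. Since $J$ consists of the smallest positive values of $s$, we have $\mathbb E[s\,;J]\le(\Pr[J]/q)\,\mathbb E s_+$. Lemma 4(b), applied to $-s$, gives $\mathbb E s_-\ge(\psi(q)/q)\,\mathbb E s_+$; this is trivial if $q=1$. Therefore
$$2\Pr[J]>q+\psi(q)\ge\ln2,$$
the minimum being at $q=1/2$. So $\Pr[J]>0.34>p_1\ge p$, contradicting (6).

**Sharpness.** Let $Z$ be uniform on a cone in $\mathbb R^k$ with base in $\{z_1=0\}$ and apex in $\{z_1=1\}$. For $k=\infty$, let $Z=Z_1$ be a standard exponential variable. Put $X=(Z,1)$, and choose $v,w$ with $v\cdot X=Z_1$ and $w\cdot X=Z_1-a$.

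The survival function of $Z_1$ has the form $G_0$ from Lemma 4. So, with $q=\Pr[Z_1>a]$,
$$v\cdot\mu(w)=(2\Lambda(q)-1)\,\mathbb E Z_1 .$$
This is positive whenever $q>p$, and the error is $1-q$. Let $q\downarrow p$ and apply Lemma 1. ∎

## 5 Discussion

Error at or above that of random guessing is not special to the three-point example. In dimension at least four, a condition on the features that is preserved by linear maps can keep the error of the unhinged minimizer at most $1/2$ only if it forces roundness in some coordinates. Log-concavity, for instance, guarantees an accuracy of only $0.1866\ldots$.

The choice of coordinates in Theorem 1 is adversarial, and rescaling individual features would not always suffice. Suppose that the coordinates of $X$ are independent and symmetric and that $A$ is diagonal. Then the target and the learned classifier are odd functions that are monotone in the same directions, so the error is at most $1/2$ by the inequality of Harris (1960). Theorem 1 also does not say how far $e(X)$ exceeds $1/2$.

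Two constants seem worth determining.

The first is the worst case for log-concave $X$ with mean zero. Here each class is log-concave and has its mean on the correct side of the learned hyperplane. Grünbaum's inequality says that a halfspace containing the mean of a log-concave distribution has probability at least $\exp(-1)$, so $e(X)\le0.6321\ldots$. We do not know the best bound.

The second is the worst case for the uniform distribution on the Boolean cube. For odd $n$, take $w=(n+2,n,1,\dots,1)\in\mathbb R^{n+2}$, and let $q=\Pr[\,|X_3+\dots+X_{n+2}|=1]=O(1/\sqrt n)$. The first two coordinates of $\mu(w)$ are $(1+q)/2$ and $(1-q)/2$. For small $\varepsilon>0$, the vector $v=(1-\varepsilon,-1,0,\dots,0)$ has $v\cdot\mu(w)>0$ and predicts $-X_2$. Hence $e(X)\ge3/4-q/4$. We do not know whether $3/4$ can be exceeded.

## A Orthogonal hyperplanes detect non-uniformity

This appendix proves the statement used at the end of the proof of Theorem 1. We use standard properties of spherical harmonics (see Groemer, 1996).

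**Lemma 5.** *Let $d\ge3$, and let $\sigma$ be an even probability measure on the unit sphere. If $\int\operatorname{sgn}(w\cdot\theta)\operatorname{sgn}(v\cdot\theta)\,d\sigma(\theta)=0$ for all orthogonal $w$ and $v$, then $\sigma$ is uniform.*

*Proof.* Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. It suffices to show that $\sigma$ annihilates $\mathcal H_j$ for every $j\ge1$. For odd $j$ this holds because $\sigma$ is even, so let $j=2n+2$ with $n\ge0$.

Put $F(\theta)=\operatorname{sgn}(\theta_1\theta_2)$. By hypothesis, $\sigma$ annihilates every rotation of $F$. The projection of $F$ onto $\mathcal H_j$ is
$$F_j(\theta)=\dim\mathcal H_j\int_{SO(d)}\chi(R)\,F(R^{-1}\theta)\,dR,$$
where $\chi$ is the character of $\mathcal H_j$. Both sides are continuous in $\theta$, so the formula holds everywhere. By Fubini's theorem, $\sigma$ annihilates every rotation of $F_j$. Since $\mathcal H_j$ is irreducible, it remains to show that $F_j\ne0$.

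Write $(\theta_1,\theta_2)=\sqrt u\,(\cos\alpha,\sin\alpha)$. Under the uniform measure, $\alpha$ is uniform and independent of $u$, and $u$ has density proportional to $\omega(u)=(1-u)^{(d-4)/2}$ on $[0,1]$. Let $P$ be the orthogonal polynomial of degree $n$ for the weight $u^2\omega(u)$, and put
$$H(\theta)=2\theta_1\theta_2\,P(\theta_1^2+\theta_2^2)=uP(u)\sin2\alpha .$$

Consider any polynomial of degree less than $j$. Its conditional expectation given $(\theta_1,\theta_2)$ is a polynomial of degree less than $j$ in these two variables. The $\sin2\alpha$ component of that polynomial has the form $uQ(u)\sin2\alpha$ with $\deg Q<n$, so the polynomial is orthogonal to $H$. As $H$ has degree $j$, it follows that $H\in\mathcal H_j$.

The inner product of $F$ and $H$ is a positive multiple of $I=\int_0^1uP(u)\omega(u)\,du$. The polynomial $(P(u)-P(0))/u$ has degree less than $n$, so orthogonality gives
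$$
P(0)\,I=\int_0^1uP(u)^2\omega(u)\,du>0 .
$$
Thus $I\ne0$, and so $F_j\ne0$. ∎

## References

R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

P. J. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli*, 10, 2004.

G. Birkhoff. Orthogonality in linear metric spaces. *Duke Mathematical Journal*, 1, 1935.

D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

M. M. Day. Some characterizations of inner-product spaces. *Transactions of the AMS*, 62, 1947.

M. L. Eaton. A characterization of spherical distributions. *Journal of Multivariate Analysis*, 20, 1986.

H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge University Press, 1996.

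B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

R. C. James. Inner products in normed linear spaces. *Bulletin of the AMS*, 53, 1947.

R. Kannan, L. Lovász and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, 13, 1995.

I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20, 1967.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17, 1989.

P. M. Long and R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

P. M. Long and R. A. Servedio. The perils of being unhinged: On the accuracy of classifiers minimizing a noise-robust convex loss. *Neural Computation*, 34, 2022. arXiv:2112.04590.

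L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4, 1993.

R. A. Servedio. Perceptron, Winnow, and PAC learning. *SIAM Journal on Computing*, 31, 2002.

B. van Rooyen, A. K. Menon and R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. In *NIPS*, 2015. arXiv:1505.07634.
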